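# A SHORT PROOF OF HE'S ERROR BOUND FOR THE TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a convex quadratic $\frac12x^THx+c^Tx$ over the ball $\|x\|\le a$, with solution $x^*$ and multiplier $\lambda^*>0$, and suppose that $\|I-H\|\le1+\delta\lambda^*$ with $\delta\le0.8$. B.S. He showed that the projection residue at $x$ has norm at least $\frac{(4-5\delta)\lambda^*}{5+4\lambda^*}\|x-x^*\|$ whenever $\|(I-H)(x-x^*)\|\le0.6\lambda^*a$. We give a short, self-contained proof, in which the inequality $s^2+t^2\ge2st$ replaces the two-part geometric lemma of the original. The same computation shows that $0.6$ can be raised to $0.96$ and, in dimension at least two, to no larger constant independent of $\lambda^*$.

*Key words:* Trust region problem, Error bound, Projection and contraction method.

## 1. Introduction

Let $a>0$, let $c\in R^n$, and let $H$ be a symmetric positive semidefinite matrix of order $n$. We are concerned with the trust region problem

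$$\min\Big\{\tfrac12x^THx+c^Tx\ \Big|\ \|x\|\le a\Big\}.\tag{1}$$

He [5] proposed solving (1) by conjugate gradient steps followed by a projection and contraction (PC) method. His analysis uses three theorems. The first, on the growth of the conjugate gradient iterates, goes back to Steihaug [7], and the second is quoted from [4]. The main one, Theorem 3 of [5], bounds the distance to the solution by the projection residue, provided that the multiplier is positive, $\|I-H\|$ is suitably bounded, and the point is near the solution. It explains why a large multiplier makes the PC method fast even for ill-conditioned $H$. Error bounds for (1) in terms of function values are studied in [6].

The only proof of He's theorem that we know is the one in [5]. It rests on a lemma that locates the worst perturbation of a point being projected onto the ball and then estimates the effect of that perturbation. The proof of the lemma is omitted there.

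In this paper we prove the theorem, with its original hypotheses and constants, without looking for a worst perturbation. We expand one square and apply $s^2+t^2\ge2st$. This device is not new: Dragomir [2, proofs of Theorem 1 and Proposition 1] used it to reverse the Schwarz and triangle inequalities. Our contribution is to observe that it does all the work of He's lemma, and that it also determines how far the region of validity can be enlarged.

### 1.1. Outline and notation

Section 2 introduces the residue. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not need, treats sharpness.

For a vector, $\|\cdot\|$ is the Euclidean norm, and for a matrix it is the induced operator norm. If $G$ is positive definite, then $\|v\|_G^2=v^TGv$.

### 1.2. Basic observations

The theorem requires the projection onto the ball to shrink a certain distance by the factor $1/(1+0.8\lambda^*)$. One of the two points involved has norm $(1+\lambda^*)a$, and the other has norm at least $(1+0.4\lambda^*)a$. Inserting these values in the usual Lipschitz estimates is not enough. The estimate for strongly convex sets (see [1]) gives $1/(1+0.4\lambda^*)$, and the Dunkl–Williams inequality for inner product spaces [3] gives $1/(1+0.7\lambda^*)$. The proof below avoids this loss because the norm of the second point cancels.

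## 2. The Residue of the Projection Equation

Let $P_\Omega$ be the projection onto $\Omega=\{x\in R^n\mid\|x\|\le a\}$, so that $P_\Omega(w)=aw/\|w\|$ when $\|w\|\ge a$. The solutions of (1) are the zeros of the residue

$$e(x)=x-P_\Omega[x-(Hx+c)].\tag{2}$$

Throughout, $x^*$ is a solution with a positive Lagrange multiplier $\lambda^*$, that is,

$$Hx^*+c+\lambda^*x^*=0,\qquad\|x^*\|=a,\qquad\lambda^*>0.\tag{3}$$

For $\beta>0$ we write

$$X_\beta=\{x\in R^n\mid\|(I-H)(x-x^*)\|\le\beta\lambda^*a\}.$$

## 3. The Proof of the Error Bound

**Theorem 1.** (Theorem 3 in [5]) *Suppose that (3) holds and that $\|I-H\|\le1+\delta\lambda^*$ for some $\delta\le0.8$. Then every $x\in X_{0.6}$ satisfies*

$$\|e(x)\|\ge\frac{(4-5\delta)\lambda^*}{5+4\lambda^*}\,\|x-x^*\|.\tag{4}$$

*Proof.* Put

$$u=(1+\lambda^*)x^*,\qquad z=(I-H)(x-x^*),\qquad w=u+z,\qquad q=\sqrt{\|u\|^2-\|z\|^2}.$$

By (3), $w=x-(Hx+c)$. Since $\|z\|\le0.6\lambda^*a$, we have $\|w\|\ge\|u\|-\|z\|\ge a$ and

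$$q\ge a\sqrt{1+2\lambda^*+(0.8\lambda^*)^2}\ge(1+0.8\lambda^*)a.$$

Expanding $\|z\|^2=\|w-u\|^2$ gives

$$2u^Tw=\|w\|^2+q^2\ge2q\|w\|.\tag{5}$$

As $P_\Omega(w)=aw/\|w\|$ and $x^*=au/\|u\|$, it follows that

$$\|P_\Omega(w)-x^*\|^2=2a^2\Big(1-\frac{u^Tw}{\|u\|\,\|w\|}\Big)\le2a^2\Big(1-\frac q{\|u\|}\Big)=\frac{2a^2\|z\|^2}{\|u\|(\|u\|+q)}.\tag{6}$$

Since $\|u\|\ge q\ge(1+0.8\lambda^*)a$, the right side is at most $\|z\|^2/(1+0.8\lambda^*)^2$. Therefore

$$\|e(x)\|\ge\|x-x^*\|-\|P_\Omega(w)-x^*\|\ge\Big(1-\frac{1+\delta\lambda^*}{1+0.8\lambda^*}\Big)\|x-x^*\|,\tag{7}$$

which is (4). $\square$

**On the comparison with the original proof**

The splitting $w=u+z$ and the triangle inequality in (7) are taken from [5]. The difference lies in the estimate between them. To write out the argument of [5] in full, one has to

1. construct an auxiliary point $v$ with $\|u-v\|=\|z\|$ and $(u-v)\perp v$;
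2. prove that $v$ maximizes $\|P_\Omega(\cdot)-P_\Omega(u)\|$ over the ball with centre $u$ and radius $\|z\|$;
3. prove that $\|P_\Omega(v)-P_\Omega(u)\|\le a\|v-u\|/\|v\|$.

Steps 2 and 3 are the two assertions of Lemma 1 in [5]. Here the lines (5) and (6) replace all three steps. There is no auxiliary point and no extremal problem, and the cases $n=1$ and $z=0$ need no separate treatment.

## 4. The Sharpness of the Error Bound

Step 3 above loses a constant, whereas (6) can be an equality. This gives a sharp form of the bound.

**Theorem 2.** *Suppose that (3) holds, let $0<\beta\le1$, and define $\kappa>1$ by*

$$\kappa^2=\frac{1+\lambda^*}{2}\Big(1+\lambda^*+\sqrt{(1+\lambda^*)^2-(\beta\lambda^*)^2}\Big).$$

*Then every $x\in X_\beta$ satisfies*

$$\|e(x)\|\ge\Big(1-\frac{\|I-H\|}{\kappa}\Big)\|x-x^*\|.\tag{8}$$

*Moreover, for any $n\ge2$, $a>0$, $\lambda^*>0$ and $0<\beta\le1$, there is a problem (1) satisfying (3), with $\|I-H\|=1$, for which equality holds in (8) at some $x\in X_\beta$ other than $x^*$.*

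*Proof.* We keep the notation of the previous proof. For $x\in X_\beta$ we have $\|z\|\le\lambda^*a$. Thus $\|w\|\ge a$ and $q>0$, which is all that (5) and (6) require. Since $\|u\|(\|u\|+q)\ge2a^2\kappa^2$, inequality (6) gives $\|P_\Omega(w)-x^*\|\le\|z\|/\kappa$. The triangle inequality then yields (8).

For the second assertion, choose $x^*$ of norm $a$ and a unit vector $b\perp x^*$. Set

$$u=(1+\lambda^*)x^*,\quad m=\beta\lambda^*a,\quad q=\sqrt{\|u\|^2-m^2},\quad w=\frac{q^2}{\|u\|^2}u+\frac{qm}{\|u\|}b,\quad z=w-u.$$

Then $\|w\|=q>a$ and $u^Tw=q^2$, so $\|z\|=m$ and $z^Tw=0$. Equality holds in (5) and (6). Hence the vector $d=\kappa\,(P_\Omega(w)-x^*)$ has norm $m$. It differs from $z$, because $d^Tw=\kappa aq(1-q/\|u\|)>0$. Now let

$$h=d-z,\qquad H=\frac{2hh^T}{\|h\|^2},\qquad c=-(H+\lambda^*I)x^*,\qquad x=x^*+d.$$

The matrix $H$ is positive semidefinite, and (3) holds. Since $\|d\|=\|z\|$, the Householder reflection $I-H$ maps $d$ to $z$. Consequently $\|I-H\|=1$, $x\in X_\beta$ and $x-(Hx+c)=w$. We conclude that $e(x)=d-d/\kappa$, which gives equality in (8). $\square$

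**Corollary 1.** *Theorem 1 remains true with $X_{0.96}$ in place of $X_{0.6}$. If $n\ge2$ and $\beta>0.96$, then it fails with $X_\beta$ for some problem with $\delta=0$ and large $\lambda^*$.*

*Proof.* For $\beta=0.96$, the square root in the definition of $\kappa$ is at least $1+0.28\lambda^*$. Hence

$$\kappa^2\ge(1+\lambda^*)(1+0.64\lambda^*)\ge(1+0.8\lambda^*)^2,$$

and (8) implies (4).

The sets $X_\beta$ increase with $\beta$, so for the second assertion we may assume $0.96<\beta\le1$. As $\lambda^*\to\infty$,

$$(\kappa/\lambda^*)^2\to\tfrac12\big(1+\sqrt{1-\beta^2}\big)<0.64.$$

Thus $\kappa<1+0.8\lambda^*$ for large $\lambda^*$. The example of Theorem 2 then has

$$\frac{\|e(x)\|}{\|x-x^*\|}=1-\frac1\kappa<\frac{4\lambda^*}{5+4\lambda^*},$$

which contradicts (4) with $\delta=0$. $\square$

**On the application to the PC method**

Let $G=I+H$. As long as $e(x^k)\ne0$, the PC method of steepest descent type takes the step

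$$x^{k+1}=x^k-\frac{\|e(x^k)\|^2}{\|e(x^k)\|_G^2}\,e(x^k).$$

By Theorem 2 of [4], restated as Theorem 2 of [5], the sequence $\|x^k-x^*\|_G$ is nonincreasing. Suppose, as in [5], that (3) holds, $\|H\|\le1$ and $x^0=0$. Then $\|I-H\|\le1$ and

$$\|(I-H)(x^k-x^*)\|\le\|x^k-x^*\|_G\le\|x^*\|_G\le\sqrt2\,a.$$

By Corollary 1, the bound (4) with $\delta=0$ holds at every iterate once $\lambda^*\ge\sqrt2/0.96\approx1.47$. The corresponding condition in [5] is $\lambda^*\ge\sqrt2/0.6\approx2.36$.

## 5. Conclusions

He's error bound follows from the expansion of one square, the inequality $s^2+t^2\ge2st$, and the triangle inequality. Under the same assumptions on $H$ and $\lambda^*$, this argument extends the bound from $X_{0.6}$ to $X_{0.96}$. The result remains local: for $n\ge2$, no constant larger than $0.96$ works for all $\lambda^*$.
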